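\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\begin{document}
\title{Simple Proofs of Rapid Mixing of the Swendsen-Wang Sampler\\ for Stochastic Partitioned Attractive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Swendsen-Wang sampler is a Markov chain for ferromagnetic Ising models that updates whole clusters of spins at once. Park, Jang, Galanis, Shin, \v{S}tefankovi\v{c} and Vigoda showed that at low temperatures it mixes in $O(\log n)$ steps on stochastic partitioned graphs with $n$ vertices. We give a short first-moment proof of this theorem. The proof counts the edges between clusters. It needs no cut estimates and no giant component, and it uses only the minimum degree of the graph. We also give a shorter proof of their second theorem, on complete bipartite graphs, by means of relative entropy.
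\end{abstract}

\section{Introduction}

Inference and learning in graphical models often rely on samples drawn by a Markov chain, so their cost depends on how fast the chain mixes. A basic test case is the Ising model on a simple graph $G=(V,E)$, which gives a configuration $\sigma\in\{-1,1\}^V$ the probability
\begin{equation}\label{eq:ising}
\mu(\sigma)\propto\exp\bigg(\sum_{(u,v)\in E}\beta_{uv}\sigma_u\sigma_v+\sum_{v\in V}\gamma_v\sigma_v\bigg).
\end{equation}
The numbers $\gamma_v$ are the external fields. Throughout, the model is \emph{attractive} (ferromagnetic), meaning that every $\beta_{uv}\ge0$. Strong attraction can trap single-site samplers for an exponentially long time. The Swendsen-Wang sampler \cite{SW} tries to avoid this by moving clusters.

The main theorem of Park et al.\ \cite{Park} says that this sampler mixes in $O(\log n)$ steps on dense stochastic partitioned graphs, if the interactions are bounded below and the fields have a common sign. Their proof follows the majority spin class of each part. It bounds the cuts of all large induced subgraphs, once for ordinary and once for bipartite random graphs. A further union bound over cuts shows that percolation leaves most of the majority class in one component. A drift argument then brings the chain to a monochromatic state.

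In this paper, we keep the monochromatic target of \cite{Park}, together with their observation that two clusters receive equal spins with probability at least $1/2$. We replace the rest by following a different quantity, \emph{the number of edges between clusters}. Up to an additive $O(n)$, its expectation halves at every step on every graph. This follows from the sampling lemma of Karger, Klein and Tarjan \cite{KKT}, whose short proof we include. So after $\log_2 n$ steps only $O(n)$ such edges remain on average. When all degrees are linear, this leaves $O(1)$ clusters, and with constant probability they all choose $+1$.

Park et al.\ have a second theorem, for complete bipartite graphs with interactions of order $1/n$, whose proof occupies most of their appendix. We reprove it as well, by a separate argument. A reader interested only in the main theorem needs just Section~\ref{sec:pf1} and Appendix~\ref{app:A}.

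\vspace{0.1in}
\noindent{\bf Related work.}
Guo and Jerrum \cite{GJ} proved polynomial mixing at zero field on all graphs, and Feng, Guo and Wang \cite{FGW} extended this to fields of a common sign. Chen, Ju, Miao, Yin and Zhang \cite{CJMYZ} obtained $O(\log n)$ mixing for bounded degree and a field bounded away from zero. At low temperatures, Huber \cite{Huber} treated edge deletion probabilities of order $1/|E|$, and Blanca and Gheissari \cite{BG} gave polynomial bounds for families of bounded-degree graphs. These results do not imply Theorem~\ref{thm:low} below, and we know of no earlier proof of it besides that in \cite{Park}.

The complete graph was analyzed through the sizes of percolation components in \cite{LNNP,GSV}, and the second theorem of \cite{Park} adapts that method. Our proof of it is closest to the work of Blanca, Caputo, Parisi, Sinclair and Vigoda \cite{BCPSV}. On bounded-degree bipartite graphs, they compare the entropy lost in a Swendsen-Wang step with that lost by resampling one side. Lemma~\ref{lem:drop} is a version of their comparison. Its proof uses isolated vertices, as in \cite{BCV}, and the usual argument for Shearer's inequality. Guo and Pan \cite{GP} recently derived entropy factorization from spectral independence without a degree bound, and applied it to this sampler; that hypothesis fails when the model has two phases. Measuring a configuration by its error in the mean-field equations is familiar from Chatterjee \cite{Chatterjee}.

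\section{Preliminaries}

\subsection{Swendsen-Wang Sampler}

Step $t\ge1$ of the chain turns $X_{t-1}$ into $X_t$ in two stages.
\begin{itemize}
\item[1.] Each edge $(u,v)$ that is monochromatic in $X_{t-1}$ is kept, independently, with probability $1-e^{-2\beta_{uv}}$. All other edges are discarded. The components of the resulting graph on $V$ are the \emph{clusters} of step $t$.
\item[2.] Independently, each cluster $A$ takes the spin $+1$ with probability $1/(1+\exp(-2\sum_{v\in A}\gamma_v))$, and the spin $-1$ otherwise.
\end{itemize}
We write $P$ for the transition matrix. It is classical that $\mu P=\mu$ \cite{SW,ES}.

\subsection{Mixing Time and Coupling}

Let $\|\cdot\|$ denote total variation distance. The distance $\|P^t(\sigma,\cdot)-\mu\|$ is non-increasing in $t$, and $\Tmix$ is the first time at which it is at most $1/4$ for all $\sigma$. We use Doeblin's criterion: for any fixed state $\tau$,
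\begin{equation}\label{eq:doeblin}
P^T(\sigma,\tau)\ge\eta>0\ \text{ for all }\sigma
\qquad\Longrightarrow\qquad
\Tmix\le\lceil2/\eta\rceil\,T.
\end{equation}
Indeed, two copies of the chain can then be coupled to meet at $\tau$ with probability at least $\eta$ in each block of $T$ steps, and $(1-\eta)^{2/\eta}<1/4$.

\section{Main Results}

In the stochastic partitioned graph $G(n,[\alpha_i],[p_{ij}])$, the $n$ vertices are divided into parts $V_1,\dots,V_r$ with $|V_i|=\alpha_in$. Distinct vertices $u\in V_i$ and $v\in V_j$ are adjacent with probability $p_{ij}$, independently over pairs. The set of edges between $V_i$ and $V_j$ is denoted by $E_{ij}$.

\subsection{\texorpdfstring{$O(\log n)$}{O(log n)} Mixing in Low Temperatures}

The main theorem is the following.

\begin{theorem}[{\cite[Theorem 1]{Park}}]\label{thm:low}
Let $G\sim G(n,[\alpha_i],[p_{ij}])$ with every $\alpha_i=\Omega(1)$. Let the fields $\gamma_v$ be all non-negative or all non-positive. Assume one of the following:
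\begin{itemize}
\item[(a)] for every $i$, we have $p_{ii}=\Omega(1)$ and $\beta_{uv}=\Omega(1)$ on $E_{ii}$;
\item[(b)] $r\ge2$ and, for all $i\ne j$, we have $p_{ij}=\Omega(1)$ and $\beta_{uv}=\Omega(1)$ on $E_{ij}$.
\end{itemize}
Then, with probability $1-e^{-\Omega(n)}$ over $G$, the Swendsen-Wang chain has $\Tmix=O(\log n)$.
\end{theorem}

The requirement $r\ge2$ in (b) is implicit in \cite{Park}. For $r=1$ the condition would be empty, and the critical complete graph would be a counterexample \cite{LNNP}.

The proof, given in Section~\ref{sec:pf1}, yields a bound with no randomness in the graph. Fix $\beta>0$, put $q=1-e^{-2\beta}$, and call an edge \emph{strong} if $\beta_{uv}\ge\beta$. Consider any graph on $n\ge2$ vertices in which every vertex meets at least $d>0$ strong edges. For fields of a common sign, we show that
\begin{equation}\label{eq:general}
\Tmix\le\big\lceil2^{1+7n/(qd)}\big\rceil\,\lceil\log_2n\rceil .
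\end{equation}
Conditions (a) and (b) serve only to give $d=\Omega(n)$ for a constant $\beta$.

\subsection{\texorpdfstring{$O(\log n)$}{O(log n)} Mixing in High Temperatures}

The second theorem concerns interactions of order $1/n$.

\begin{theorem}[{\cite[Theorem 2]{Park}}]\label{thm:high}
Fix $k>0$ and $B\ge0$ with $B\ne2$. On the complete bipartite graph with sides $V_L,V_R$ of sizes $n,kn$, let all fields be zero and let all interactions equal $-\frac12\log\big(1-\frac{B}{n\sqrt k}\big)$. Then the Swendsen-Wang chain has $\Tmix=O(\log n)$.
\end{theorem}

The proof is given in Section~\ref{sec:pf2}. It does without the two-dimensional map of \cite{Park} and its Jacobian, the moment bounds on component sizes, and the fluctuations of the giant component. The only fact it takes from random graph theory is that a supercritical graph has a component of linear size.

\section{Proofs of Theorems}

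\subsection{Notation}

We write $\mathbf 1$ for the all-plus configuration, and $\Ex_\nu$ for expectation under a distribution $\nu$. In asymptotic statements, $n$ is sufficiently large. In the proof of Theorem~\ref{thm:high}, $C$ denotes a positive constant that depends only on $k$ and $B$ and may change from line to line.

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:pf1}

We need the connectivity case of the sampling lemma of \cite{KKT}. Their proof is recalled in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:sample}
Keep each edge of an $n$-vertex graph $H$ independently, with probability at least $q>0$. The expected number of edges of $H$ whose endpoints are not joined by a path of kept edges is at most $n/q$.
\end{lemma}

We first prove \eqref{eq:general}. By symmetry assume that all $\gamma_v\ge0$, so that each cluster takes $+1$ with probability at least $1/2$. Fix any $X_0$. Let $K_t$ be the number of clusters of step $t$, and let $N_t$ be the number of strong edges joining two different clusters of step $t$.

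Two clusters that take $+1$ with probabilities $h,h'\ge1/2$ disagree with probability $\frac12-\frac12(2h-1)(2h'-1)\le\frac12$. Hence $X_t$ has at most $\frac12\Ex N_t$ bichromatic strong edges in expectation. Now apply Lemma~\ref{lem:sample}, given $X_t$, to the graph of monochromatic strong edges. These edges contribute at most $n/q$ to $\Ex N_{t+1}$, since keeping edges that are not strong can only merge clusters. Therefore
\[
\Ex N_{t+1}\le\tfrac12\Ex N_t+n/q .
\]
As $N_1\le n^2/2$, at time $T=\lceil\log_2n\rceil$ we have $\Ex N_T\le n^22^{-T}+2n/q\le3n/q$.

Take a cluster $A$ of step $T$ and a vertex in it. Each strong edge at that vertex either ends in $A$ or leaves $A$, so $d\le|A|+\#\{\text{strong edges leaving }A\}$. Summing over the clusters gives
\[
dK_T\le n+2N_T,\qquad\text{and so}\qquad\Ex K_T\le\frac{7n}{qd}.
\]
By Jensen's inequality,
\[
\Pr(X_T=\mathbf 1)\ge\Ex\,2^{-K_T}\ge2^{-7n/(qd)},
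\]
and \eqref{eq:general} follows from \eqref{eq:doeblin}.

It remains to check the degrees. Let $\alpha,p,\beta>0$ be the constant lower bounds in the hypotheses. Under either (a) or (b), each vertex has at least $\alpha n/2$ potential edges that appear independently with probability at least $p$ and are strong if present. By the Chernoff bound, we may take $d=\alpha pn/4$ except with probability $ne^{-\alpha pn/16}$. Then \eqref{eq:general} gives $\Tmix=O(\log n)$.\qed

\subsection{Proof of Theorem \ref{thm:high}}\label{sec:pf2}

We show that the relative entropy of the chain falls geometrically until it is $O(1)$, and then finish with a coupling. The lemmas of this section are proved in Appendix~\ref{app:B}.

For $B=0$ the chain mixes in one step, so let $B>0$. Let $\beta$ be the common interaction, and put $m=kn$, $a=\beta m$, $b=\beta n$ and $J=\beta nm$. Thus $a,b=\Theta(1)$ and $J=\Theta(n)$. For $\sigma=(\sigma_L,\sigma_R)$, let $x$ and $y$ be the average spins on $V_L$ and $V_R$. Define the normalizing constant $\Lambda$ by
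\[
\mu(\sigma)=2^{-n-m}e^{Jxy-\Lambda}.
\]
Given $\sigma_L$, the spins on $V_R$ are independent under $\mu$, with mean $\tanh(bx)$. Given $\sigma_R$, those on $V_L$ are independent with mean $\tanh(ay)$. Writing $\mu(\sigma_L),\mu(\sigma_R)$ for marginal probabilities, set
\[
\rho(\sigma)=n\big(x-\tanh(ay)\big)^2+m\big(y-\tanh(bx)\big)^2,
\qquad
\iota(\sigma)=\log\frac{\mu(\sigma)}{\mu(\sigma_L)\mu(\sigma_R)}.
\]

We use the standard properties of the relative entropy $\KL(\pi\|\pi')=\Ex_\pi\log(\pi/\pi')$, namely non-negativity, convexity, the chain rule, data processing, and the variational inequality \cite{PW}
\begin{equation}\label{eq:var}
\Ex_\pi f\le\KL(\pi\|\pi')+\log\Ex_{\pi'}e^f\qquad\text{for every function }f.
\end{equation}
For a distribution $\nu$ on configurations, let
\[
D(\nu)=\KL(\nu\|\mu),\qquad
\Delta_R(\nu)=\Ex_\nu\KL\big(\nu(\cdot\mid\sigma_L)\,\|\,\mu(\cdot\mid\sigma_L)\big).
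\]
Define $\Delta_L$ by conditioning on $\sigma_R$ instead, and let $\Delta=\Delta_L+\Delta_R$.

\begin{lemma}\label{lem:drop}
For every $\nu$, we have $\Delta(\nu)\le C\,\big(D(\nu)-D(\nu P)\big)$.
\end{lemma}

\begin{lemma}\label{lem:rho}
For every $\nu$, we have $\Ex_\nu\rho\le4\Delta(\nu)+3$.
\end{lemma}

For $B>2$, configurations near $x=y=0$ have small $\rho$ although they are very unlikely under $\mu$. We collect them in a set $S$. For $B<2$ we put $S=\emptyset$.

\begin{lemma}\label{lem:saddle}
Let $B>2$. Then $\Lambda=\Omega(n)$, and there is a constant $\varepsilon>0$ such that the set $S=\{\sigma:|x|,|y|\le\varepsilon\}$ satisfies $2\mu(S)\le e^{-0.9\Lambda}$ and
\[
\iota(\sigma)\le1.1\Lambda,\qquad P(\sigma,S)\le2/3\qquad\text{for all }\sigma\in S.
\]
\end{lemma}

\begin{lemma}\label{lem:off}
There is a constant $x^*\in[0,1)$ such that, outside $S$, both $w(\sigma):=n(|x|-x^*)^2$ and $\iota(\sigma)$ are at most $C(1+\rho(\sigma))$.
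\end{lemma}

\begin{lemma}\label{lem:finish}
If $\nu$ is invariant under $\sigma\mapsto-\sigma$, with $D(\nu)=O(1)$ and $\Delta(\nu)=o(1)$, then $\|\nu-\mu\|=o(1)$.
\end{lemma}

We now deduce the theorem. Let $\nu_L,\nu_R$ be the marginals of $\nu$ on the two sides. Expanding the logarithms shows that $D(\nu)=\Delta(\nu)+\Ex_\nu\iota-\KL(\nu\|\nu_L\otimes\nu_R)$. Dropping the last term and using Lemmas~\ref{lem:drop}--\ref{lem:off}, we get
\begin{equation}\label{eq:key}
D(\nu)\le C\big(1+D(\nu)-D(\nu P)\big)+1.1\Lambda\,\nu(S).
\end{equation}

Fix any $X_0$. Let $\nu_t$ be the law of $X_t$, and put $D_t=D(\nu_t)$ and $s_t=\nu_t(S)$. The sequence $D_t$ is non-increasing, and $D_0\le(n+m)\log2+2J=O(n)$. We claim that
\begin{equation}\label{eq:two}
1.2\Lambda\min(s_t,s_{t+1})\le D_t+1 .
\end{equation}
This is trivial for $B<2$. For $B>2$, let $\mathcal E$ be the event that $X_t$ or $X_{t+1}$ lies in $S$. By Lemma~\ref{lem:saddle},
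\[
\Pr(\mathcal E)\ge s_t+s_{t+1}-\tfrac23s_t\ge\tfrac43\min(s_t,s_{t+1}),
\]
whereas for the stationary chain $\mathcal E$ has probability at most $e^{-0.9\Lambda}$. The law of the pair $(X_t,X_{t+1})$ has relative entropy $D_t$ with respect to its stationary law. Applying \eqref{eq:var} with $f=0.9\Lambda$ on $\mathcal E$ and $f=0$ elsewhere proves \eqref{eq:two}.

Use \eqref{eq:key} at whichever of the times $t,t+1$ attains the minimum in \eqref{eq:two}. By monotonicity,
\[
D_{t+2}\le C(1+D_t-D_{t+2})+\tfrac{11}{12}(D_t+1),
\qquad\text{so}\qquad
D_{t+2}\le\frac{C+11/12}{C+1}\,D_t+1 .
\]
Hence $D_T=O(1)$ for some $T=O(\log n)$ with $T\ge1$. By Lemma~\ref{lem:drop}, $\sum_{t\ge T}\Delta(\nu_t)=O(1)$, so $\Delta(\nu_t)=O(1/\log n)$ for some $t\in[T,T+\log n]$. As the fields are zero, $\nu_t$ is invariant under $\sigma\mapsto-\sigma$, and Lemma~\ref{lem:finish} gives $\|\nu_t-\mu\|=o(1)$. All bounds are uniform in $X_0$, so $\Tmix=O(\log n)$.\qed

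\section{Conclusion}

With fields of a common sign, the Swendsen-Wang sampler leaves $O(n/q)$ strong edges between clusters in expectation after $\lceil\log_2n\rceil$ steps, on any graph. This accounts for the low-temperature theorem of \cite{Park}, and shows that neither the partition nor the randomness of the graph is needed for it. The bound \eqref{eq:general} is exponential in $n/(qd)$ because we wait for all clusters to agree. Treating much sparser graphs would require a different way to couple the chains.

\begin{thebibliography}{99}

\bibitem{BCPSV} A.~Blanca, P.~Caputo, D.~Parisi, A.~Sinclair, and E.~Vigoda. Entropy decay in the Swendsen-Wang dynamics on $\mathbb Z^d$. \emph{Annals of Applied Probability}, 32, 2022. arXiv:2007.06931.

\bibitem{BCV} A.~Blanca, Z.~Chen, and E.~Vigoda. Swendsen-Wang dynamics for general graphs in the tree uniqueness region. arXiv:1806.04602, 2018.

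\bibitem{BG} A.~Blanca and R.~Gheissari. On the tractability of sampling from the Potts model at low temperatures via random-cluster dynamics. arXiv:2304.03182, 2023.

\bibitem{BJR} B.~Bollob\'as, S.~Janson, and O.~Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures \& Algorithms}, 31:3--122, 2007.

\bibitem{Chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields}, 138:305--321, 2007.

\bibitem{CJMYZ} X.~Chen, Z.~Ju, T.~Miao, Y.~Yin, and X.~Zhang. Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen-Wang dynamics. arXiv:2604.10525, 2026.

\bibitem{ES} R.~G. Edwards and A.~D. Sokal. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. \emph{Physical Review D}, 38:2009--2012, 1988.

\bibitem{FGW} W.~Feng, H.~Guo, and J.~Wang. Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields. \emph{Information and Computation}, 294, 2023. arXiv:2205.01985.

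\bibitem{GSV} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Swendsen-Wang algorithm on the mean-field Potts model. In \emph{Proceedings of RANDOM}, 2015. arXiv:1502.06593.

\bibitem{GJ} Heng Guo and M.~Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. \emph{Annals of Applied Probability}, 28, 2018.

\bibitem{GP} Hongfu Guo and C.~Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.

\bibitem{Huber} M.~Huber. A bounding chain for Swendsen-Wang. \emph{Random Structures \& Algorithms}, 22:43--59, 2003.

\bibitem{KKT} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{Journal of the ACM}, 42:321--328, 1995.

\bibitem{LNNP} Y.~Long, A.~Nachmias, W.~Ning, and Y.~Peres. A power law of order $1/4$ for critical mean field Swendsen-Wang dynamics. \emph{Memoirs of the American Mathematical Society}, 232, 2014.

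\bibitem{Park} S.~Park, Y.~Jang, A.~Galanis, J.~Shin, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Rapid mixing Swendsen-Wang sampler for stochastic partitioned attractive models. In \emph{Proceedings of AISTATS}, PMLR 54:440--449, 2017. Theorem numbers refer to arXiv:1704.02232.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem{SW} R.~H. Swendsen and J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. \emph{Physical Review Letters}, 58:86--88, 1987.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Proof of the Key Lemma for Theorem \ref{thm:low}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:sample}}

Reveal the edges of $H$ one at a time. Call an edge \emph{useful} if, just before it is revealed, its endpoints are not joined by kept edges. Every edge counted in the lemma is useful. Whether an edge is useful depends only on earlier edges, so a useful edge is kept with conditional probability at least $q$. The useful edges that are kept form a forest. Hence $q\,\Ex[\#\text{useful edges}]\le n-1$.\qed

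\section{Proofs of Key Lemmas for Theorem \ref{thm:high}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:drop}}

For $U\subseteq V$, let $D_U$ be the relative entropy of the marginal of $\nu$ on $U$ with respect to that of $\mu$. Toss the percolation coin of every edge in advance, independently of the configuration. Let $I$ be the set of vertices in $V_R$ all of whose coins say ``discard''. Each vertex of $V_R$ lies in $I$ with probability $\theta=(1-\frac{B}{n\sqrt k})^n=\Omega(1)$. Given the coins, the step does not read the spins on $I$. Convexity and data processing therefore give
\[
D(\nu P)=\KL(\nu P\|\mu P)\le\Ex\,D_{V\setminus I}.
\]

Order $V_R$. For $v\in V_R$, let $\sigma_{<v}$ be the spins of the earlier vertices of $V_R$, and put
\[
\delta_v=\Ex_\nu\KL\big(\nu(\sigma_v=\cdot\mid\sigma_L,\sigma_{<v})\,\|\,\mu(\sigma_v=\cdot\mid\sigma_L)\big).
\]
Since $\mu(\cdot\mid\sigma_L)$ is a product measure, the chain rule gives $\sum_v\delta_v=\Delta_R(\nu)=D(\nu)-D_{V_L}$. By convexity, omitting some of $\sigma_{<v}$ from the conditioning cannot increase $\delta_v$. So the chain rule on $V\setminus I$ gives
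\[
D_{V\setminus I}\le D_{V_L}+\sum_{v\in V_R\setminus I}\delta_v=D(\nu)-\sum_{v\in I}\delta_v .
\]
Averaging over $I$ yields $D(\nu P)\le D(\nu)-\theta\Delta_R(\nu)$. The same argument with the sides exchanged bounds $\Delta_L(\nu)$.\qed

\subsection{Proof of Lemma \ref{lem:rho}}

Let $W=\sqrt m\,(y-\tanh(bx))$. Under $\mu(\cdot\mid\sigma_L)$, Hoeffding's lemma gives $\Ex e^{\lambda W}\le e^{\lambda^2/2}$ for all real $\lambda$. With an independent standard Gaussian $g$, it follows that
\[
\Ex e^{W^2/4}=\Ex e^{gW/\sqrt2}\le\Ex e^{g^2/4}=\sqrt2 .
\]
Apply \eqref{eq:var} to $f=W^2/4$ conditionally on $\sigma_L$, and average under $\nu$. This gives $\Ex_\nu W^2\le4\Delta_R(\nu)+2\log2$. Adding the corresponding bound for the other side proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:saddle}}

In \eqref{eq:var}, take $f=Jxy$, let $\pi'$ be uniform, and let $\pi$ be the product measure with mean $z$ on $V_L$ and mean $z/\sqrt k$ on $V_R$. A spin of mean $z$ has relative entropy $z^2/2+O(z^4)$ with respect to a fair spin, and $J/\sqrt k\ge Bn/2$. Hence
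\[
\Lambda\ge n\big((B/2-1)z^2-O(z^4)\big),
\]
which is $\Omega(n)$ for a small constant $z>0$. So every sufficiently small constant $\varepsilon$ satisfies $J\varepsilon^2+\log2\le0.1\Lambda$, and then $2\mu(S)\le2e^{J\varepsilon^2-\Lambda}\le e^{-0.9\Lambda}$. Moreover $\mu(\sigma_L)=2^{-n}e^{-\Lambda}\cosh^m(bx)\ge2^{-n}e^{-\Lambda}$, and likewise $\mu(\sigma_R)\ge2^{-m}e^{-\Lambda}$. Thus $\iota\le Jxy+\Lambda\le1.1\Lambda$ on $S$.

For the bound on $P(\sigma,S)$ we use the following two-type case of \cite[Theorem 3.1]{BJR}.
\begin{quote}
If $c_1,c_2,\lambda>0$ are constants with $\lambda^2c_1c_2>1$, then there is $\kappa>0$ such that the random bipartite graph with sides of sizes $\lfloor c_1n\rfloor,\lfloor c_2n\rfloor$ and edge probability $\lambda/n$ has a component of at least $\kappa n$ vertices with probability $1-o(1)$.
\end{quote}
Fix $c_1\in(1/B,1/2)$, and take $c_2=kc_1$ and $\lambda=B/\sqrt k$. Then $\lambda^2c_1c_2=(Bc_1)^2>1$. Decrease $\varepsilon$ so that $\varepsilon\le1-2c_1$ and $(1+k)\varepsilon<\kappa$. Every $\sigma\in S$ has at least $c_1n$ plus spins in $V_L$ and at least $c_2n$ in $V_R$. So, with probability $1-o(1)$, a step from $\sigma$ creates a cluster of size at least $\kappa n$.

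Fix the spins of all the other clusters. The two choices for this cluster give values of $\sum_v\sigma_v$ that differ by at least $2\kappa n$. On $S$ this sum has absolute value less than $\kappa n$, so at most one choice leads into $S$. Hence $P(\sigma,S)\le1/2+o(1)$.\qed

\subsection{Proof of Lemma \ref{lem:off}}

We first bound $w$. Put $a_0=B\sqrt k/2$, $b_0=B/(2\sqrt k)$ and $F(z)=z-\tanh(a_0\tanh(b_0z))$. Since $a-a_0$ and $b-b_0$ are $O(1/n)$,
\[
|F(x)|\le|x-\tanh(ay)|+a\,|y-\tanh(bx)|+O(1/n),
\qquad\text{so}\qquad nF(x)^2\le C(1+\rho).
\]
The function $F$ is odd and is strictly convex on $[0,1]$, with $F'(0)=1-B^2/4$ and $F(1)>0$. If $B<2$, then $|F(x)|\ge(1-B^2/4)|x|$, and we take $x^*=0$.

If $B>2$, then $F$ has a unique zero $x^*$ in $(0,1)$, and $F'(x^*)>0$. With $\varepsilon'=\varepsilon/(1+4b_0)$, we thus have $|z-x^*|\le C|F(z)|$ on $[\varepsilon',1]$. This bounds $w$ when $|x|\ge\varepsilon'$. If $|x|<\varepsilon'$ and $\sigma\notin S$, then $|y|>\varepsilon$ and $|\tanh(bx)|\le\varepsilon/2$. In that case $\rho\ge m\varepsilon^2/4$, while $w\le n$.

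We have shown that $w\le C(1+\rho)$ outside $S$. By Lemma~\ref{lem:rho}, every $\nu$ therefore satisfies
\begin{equation}\label{eq:w}
\Ex_\nu w\le C(1+\Delta(\nu))+n\,\nu(S).
\end{equation}
In particular $\Ex_\mu w\le C$, because $\Delta(\mu)=0$ and $\mu(S)\le e^{-\Omega(n)}$.

We now bound $\iota$. Fix $\sigma$ and let $\ell(z)=m\big(bzy-\log(2\cosh(bz))\big)$. Then $\mu(\sigma_R\mid\sigma_L)=e^{\ell(x)}$ and $\mu(\sigma_R)=\Ex e^{\ell(x')}$, where $x'$ is the average spin on $V_L$ of a sample from $\mu$. Let $\xi=|x'|$ if $x\ge0$, and $\xi=-|x'|$ otherwise. The law of $x'$ is symmetric, so $\mu(\sigma_R)\ge\frac12\Ex e^{\ell(\xi)}\ge\frac12e^{\Ex\ell(\xi)}$. Also $\ell'(x)=mb(y-\tanh(bx))$ and $|\ell''|\le mb^2$. By Taylor's theorem and the inequality $uv\le(u^2+v^2)/2$,
\[
\iota(\sigma)\le\log2+\Ex[\ell(x)-\ell(\xi)]\le\log2+\tfrac12\rho(\sigma)+mb^2\,\Ex(x-\xi)^2 .
\]
Finally, $n\,\Ex(x-\xi)^2\le2w(\sigma)+2\Ex_\mu w$, which is at most $C(1+\rho(\sigma))$ outside $S$.\qed

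\subsection{Proof of Lemma \ref{lem:finish}}

We use the Pinsker and Bretagnolle--Huber inequalities \cite[Section 2.4]{Tsybakov}:
\[
\|\pi-\pi'\|\le\sqrt{\KL(\pi\|\pi')/2},\qquad 1-\|\pi-\pi'\|\ge\tfrac12e^{-\KL(\pi\|\pi')}.
\]
For $B>2$, applying \eqref{eq:var} with $f=0.9\Lambda$ on $S$ and $f=0$ elsewhere gives $\nu(S)=O(1/n)$. So for either range of $B$, \eqref{eq:w} shows that $\Ex_\nu w+\Ex_\mu w\le C_1$ for a constant $C_1$.

Let $Q$ be the following auxiliary step: reverse all spins with probability $1/2$, resample $\sigma_R$ from $\mu(\cdot\mid\sigma_L)$, and then resample $\sigma_L$ from $\mu(\cdot\mid\sigma_R)$. Clearly $\mu Q=\mu$. The reversal preserves $\nu$. By Pinsker's inequality, the two resamplings, each applied to $\nu$, move it by at most $\sqrt{\Delta_R(\nu)/2}$ and $\sqrt{\Delta_L(\nu)/2}$. Markov steps do not increase total variation distance, so $\|\nu-\nu Q\|\le\sqrt{\Delta(\nu)}$.

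Fix a constant $M$, and suppose that $w(\sigma),w(\sigma')\le M$. Since $Q(\sigma',\cdot)=Q(-\sigma',\cdot)$, we may assume that their averages $x,x'$ on $V_L$ satisfy $xx'\ge0$. Then $n(x-x')^2\le4M$. The two product laws used to resample $V_R$ have relative entropy
\[
m\big(\log\cosh(bx')-\log\cosh(bx)-b(x'-x)\tanh(bx)\big)\le\tfrac12mb^2(x-x')^2\le CM .
\]
The last stage of $Q$ reads only the spins on $V_R$. So the steps from $\sigma$ and $\sigma'$ can be coupled to agree with probability at least $\eta=\frac12e^{-CM}$.

Let $\delta=\|\nu-\mu\|$, and couple samples from $\nu$ and $\mu$ so that they differ with probability $\delta$. By Markov's inequality, with probability at least $\delta-C_1/M$ they differ and both have $w\le M$. Apply $Q$ to both samples, keeping equal samples equal and using the coupling above on this event. We obtain
\[
\delta\le\|\nu-\nu Q\|+\|\nu Q-\mu\|\le\sqrt{\Delta(\nu)}+\delta-\eta\,(\delta-C_1/M).
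\]
Thus $\delta\le C_1/M+\sqrt{\Delta(\nu)}/\eta$. Letting $n\to\infty$ and then $M\to\infty$ gives $\delta=o(1)$.\qed

\end{document}
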